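\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Universal Approximation by Input-Connected Multilayer Perceptrons
with One Neuron per Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an \emph{Input-Connected Multilayer Perceptron} (IC--MLP), every neuron sees
the raw input as well as the preceding layer. Ismailov proved that, when both
width and depth are unrestricted, these networks are universal exactly when
their continuous activation function is nonaffine. We show that one neuron per
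hidden layer is enough, in every input dimension, as soon as there is an
interval on which the activation is nonaffine and either Lipschitz or monotone.
No continuous or nonzero derivative is assumed, and singular activations such as
the Cantor function are included. The Lipschitz condition cannot be relaxed to a
H\"older condition: for every exponent less than one, we give a H\"older
activation whose minimal width is exactly two. We also determine the minimal
width for vector-valued outputs, and deduce that standard networks with $n$
inputs, $m$ outputs and width $n+m$ are universal for every nonaffine locally
Lipschitz activation.
\end{abstract}

\section{Introduction}

A multilayer perceptron (MLP) computes a function by alternating affine maps with
a fixed activation function $\sigma:\R\to\R$. Its \emph{depth} is the number of
hidden layers, and its \emph{width} is the largest number of neurons in a hidden
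layer. A class of networks with $n$ inputs is \emph{universal} if its functions
approximate every continuous function uniformly on every compact subset of
$\R^n$. Once an architecture is known to be universal, one asks how far its depth
or its width can be reduced. Throughout the paper, $\sigma$ is continuous.

\medskip

\noindent
\textbf{Shallow networks.}
For depth, the answer is classical. Cybenko \cite{Cybenko} showed that one hidden
layer suffices for sigmoidal activations. Leshno, Lin, Pinkus and Schocken
\cite{LLPS} proved that one hidden layer of unrestricted width is universal if
and only if $\sigma$ is not a polynomial.

\medskip

\noindent
\textbf{Deep narrow networks.}
The study of bounded width goes back to Gripenberg \cite{Gripenberg}. For maps
from $\R^n$ to $\R^m$, Kidger and Lyons \cite{KL} proved universality at width
$n+m+2$ when $\sigma$ is nonaffine and is continuously differentiable, with
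nonzero derivative, at some point. If moreover $\sigma$ is not a polynomial, they
obtained width $n+m+1$, and Hwang \cite{Hwang} obtained $\max\{2n+1,m\}+2$.

The smaller width $n+m$ has been reached for particular activations. Hanin and
Sellke \cite{HS} proved it for ReLU. Yang, Zhou and Zhou \cite{YZZ} extended it to
Leaky ReLU, ELU, CELU, SELU and Softplus by approximating ReLU with these
functions. In the other direction, monotone activations require width at least
$n+1$; see Johnson \cite{Johnson} and Ren and Lim \cite[Theorem~E.1]{RL}. Chu and
Weinkove \cite{CW} raised this lower bound to $n+\min\{n,m\}$ for
$n\in\{2,3,4,7,8\}$.

\medskip

\noindent
\textbf{The width problem for input-connected architectures.}
Ismailov \cite{Ismailov} studied the IC--MLP, in which an affine function of the
raw input is added to the argument of every neuron. His main theorem says that
IC--MLPs are universal if and only if $\sigma$ is nonaffine. (Kratsios et al.\
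\cite{Kratsios} have since given a criterion of the same kind for definable
classes of feedforward networks.) The proof in \cite{Ismailov} smooths $\sigma$
by summing many of its translates in parallel, and it gives no bound on the
width.

Some bounds can be read off from the constructions for narrow MLPs, by replacing
the neurons that store the input with input connections. The register model of
\cite{KL} then has width two for nonpolynomial activations satisfying the
differentiability assumption above: one neuron computes a term, and the other
holds the running sum. The construction of \cite{HS} has width one, but relies on
the ability of ReLU to take maxima and minima. With a general activation, a
single neuron has to compute each new term while retaining everything computed
before.

\medskip

\noindent
\textbf{Overview of results.}
Our main result, contained in Theorems~\ref{thm:lip} and~\ref{thm:mon}, is the
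following.
\begin{quote}
\emph{If there is an interval on which $\sigma$ is nonaffine and either Lipschitz
or monotone, then IC--MLPs of width one are universal in every input dimension.}
\end{quote}
Thus, for all locally Lipschitz activations and all continuous monotone
activations, the criterion of \cite{Ismailov} holds at the smallest possible
width. Besides the activations used in practice, this covers all nonaffine
polynomials, Lipschitz functions that are monotone on no interval, and
nonconstant monotone functions whose derivative vanishes wherever it exists.
Together with \cite{LLPS}, the polynomial case also sharpens Ismailov's theorem in
its full generality: for \emph{every} continuous nonaffine $\sigma$, either depth
one or width one is already universal.

Width one does require a hypothesis beyond continuity. Theorem~\ref{thm:rough}
gives, for each $\gamma\in(0,1)$, a $\gamma$-H\"older activation of minimal width
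two. Corollary~\ref{cor} treats several outputs and standard MLPs.

\medskip

\noindent
\textbf{Relation to existing architectures and methods.}
Rojas \cite{Rojas} showed that a chain of threshold units with access to the
input is a universal classifier. Lin and Jegelka \cite{LJ} proved $L^1$
universality of residual ReLU networks with one neuron per block, where an
$n$-dimensional state bypasses each activation. If all hidden neurons are wired
to both the input and the output, any shallow network can be rearranged to have
width one \cite{HS}. In an IC--MLP, by contrast, no computed value can bypass a
layer.

Several of our tools have earlier sources. In Lemma~\ref{lem:alg}, the device of
adding a quantity to an occupied register and later removing it is in the spirit
of Ben-Or and Cleve \cite{BC}, and especially of the approximate squaring of
Bringmann, Ikenmeyer and Zuiddam \cite{BIZ}. The smoothing argument at the end of
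that lemma follows \cite{LLPS,Ismailov}. Lemma~\ref{lem:hs} is due to Hanin and
Sellke. The proof of Theorem~\ref{thm:mon} uses a point-selection argument of a
type common in blow-up analysis (see \cite{PQS}), and the nearest-point argument
behind Bony's theorem on invariant sets \cite{Bony}.

\section{IC--MLP Architecture of Width One}

An IC--MLP with $L$ hidden layers and input $\x\in\R^n$ is given by
\[
\mathbf h_0=0,\qquad
\mathbf h_\ell=\sigma\big(W_\ell\mathbf h_{\ell-1}+A_\ell(\x)\big)
\quad(1\le\ell\le L),\qquad
H_L(\x)=V\mathbf h_L+A(\x),
\]
where $W_\ell,V$ are matrices, $A_\ell,A$ are affine maps, and $\sigma$ acts
coordinatewise. The output is scalar unless stated otherwise. At width one the
network function is
\[
H_L(\x)=v\,\sigma\Big(w_L\,\sigma\big(\cdots
\sigma(w_2\,\sigma(A_1(\x))+A_2(\x))\cdots\big)+A_L(\x)\Big)+A(\x).
\]

Fix $n\ge1$. Let $B$ be the closed unit ball of $\R^n$, and let $\F$ be the
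closure in $C(B)$ of the width-one network functions of all depths. By a dilation
and the Tietze extension theorem, width one is universal if and only if
$\F=C(B)$. The set $\F$ contains $0$, and for $c\in\R$ and affine $A$,
\[
h\in\F\quad\Longrightarrow\quad ch+A\in\F\ \text{ and }\ \sigma\circ h\in\F .
\]
We do not know in advance that $\F$ is closed under addition.

\medskip

\textbf{Admissible functions.}
Unless otherwise indicated, an \emph{interval} is compact and has positive
length, denoted by $|I|$. The \emph{rise} of a function $u$ on $[s,t]$ is
$u(t)-u(s)$, and its \emph{slope} there is the rise divided by $t-s$.

We call a continuous function $u:I\to\R$ \emph{admissible} if $u\circ h\in\F$
whenever $h\in\F$ and $h(B)\subset I$. Affine functions and $\sigma$ are
admissible on every interval. Restrictions, compositions and uniform limits of
admissible functions are admissible.

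\medskip

\textbf{Two criteria for universality.}
Each case in our proofs ends with one of the following lemmas.

\begin{lemma}\label{lem:alg}
Suppose that the functions $u_k(t)=t+\varepsilon_kw_k(t)$ are admissible on an
interval $I$, where $0\ne\varepsilon_k\to0$ and $w_k$ converges uniformly to a
nonaffine function $w$. Then $\F=C(B)$.
\end{lemma}

\begin{proof}
Consider the functions that can be added to any element of $\F$:
\[
\mathcal A=\{q\in C(B):\ h+q\in\F\text{ for all }h\in\F\}.
\]
This set is closed, is stable under addition, and contains the affine functions.
It is a linear space, because $h+cq=c(h/c+q)$ for $c\neq0$. Also
$\mathcal A\subset\F$, since $0\in\F$.

Let $q\in\mathcal A$ take values in the interior of $I$, and let $h\in\F$. For
large $k$, the function $q+\varepsilon_kh\in\F$ takes values in $I$. Applying
$u_k$, subtracting $q$ and dividing by $\varepsilon_k$, we obtain
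\[
\frac{u_k(q+\varepsilon_kh)-q}{\varepsilon_k}=h+w_k(q+\varepsilon_kh)\in\F .
\]
These functions converge uniformly to $h+w(q)$. Hence $w(q)\in\mathcal A$.

Since $w$ is nonaffine, there are a smooth mollifier $\varphi$ supported in
$[-\eta,\eta]$ and a point $t_0$ such that $[t_0-2\eta,t_0+2\eta]\subset I$ and
$S=w*\varphi$ satisfies $S''(t_0)\ne0$. Let $q\in\mathcal A$ be arbitrary.
Approximating the convolution by Riemann sums shows that
$S(t_0\pm\delta q)\in\mathcal A$ for small $\delta$. Therefore the uniform limit
\[
q^2=\lim_{\delta\to0}
\frac{S(t_0+\delta q)+S(t_0-\delta q)-2S(t_0)}{\delta^2S''(t_0)}
\]
belongs to $\mathcal A$. By polarization, $\mathcal A$ is an algebra. It contains
all polynomials, so $\mathcal A=C(B)$.
\end{proof}

The second criterion is the density of max--min strings
\cite[Proposition~3]{HS}. We include a short version of the proof.

\begin{lemma}[Hanin and Sellke]\label{lem:hs}
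Let $\mathcal H\subset C(B)$ be nonempty, and suppose that $\max\{h,A\}$ and
$\min\{h,A\}$ belong to $\mathcal H$ for all $h\in\mathcal H$ and all affine $A$.
Then $\mathcal H$ is dense in $C(B)$.
\end{lemma}

\begin{proof}
Given $f\in C(B)$ and $\varepsilon>0$, choose $M>0$ with
$|f(\x)-f(\mathbf y)|\le\varepsilon+\frac M2|\x-\mathbf y|^2$ on $B$. For
$0<r\le1$ and a unit vector $\mathbf e$, put
$A(\x)=\varepsilon+M(r-\langle\mathbf e,\x\rangle)$. On $rB$ we have
$|\x-r\mathbf e|^2\le2(r-\langle\mathbf e,\x\rangle)$, and hence
$|f-f(r\mathbf e)|\le A$. Replace $h\in\mathcal H$ by
\[
\max\big\{f(r\mathbf e)-A,\ \min\{h,\ f(r\mathbf e)+A\}\big\}.
\]
At each point of $rB$, the error $|f-h|$ does not increase, and afterwards it is
at most $2A$.

Fix an integer $N\ge2M/\varepsilon$. For $r=1/N,2/N,\dots,1$ in this order, make
the replacement for every $\mathbf e$ in a finite $1/N$-net of the unit sphere.
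If $r-1/N\le|\x|\le r$, then $A(\x)\le2\varepsilon$ for one of these vectors. The
final error is thus at most $4\varepsilon$ on $B$.
\end{proof}

\section{Universal Approximation Theorem for Lipschitz Activations}

We first treat Lipschitz activations. The idea is to magnify the activation where
its slope is nearly extremal.

\begin{theorem}\label{thm:lip}
Let $n\ge1$ and let $\sigma:\R\to\R$ be locally Lipschitz. Then the two
conditions below are equivalent.
\begin{enumerate}
\item $\sigma$ is nonaffine.
\item Given a compact $K\subset\R^n$, a function $f\in C(K)$ and $\varepsilon>0$,
some IC--MLP with one neuron in each hidden layer satisfies
\[
\sup_{\x\in K}|f(\x)-H_L(\x)|<\varepsilon.
\]
\end{enumerate}
More generally, condition 2 holds for every continuous $\sigma$ whose restriction
to some interval is Lipschitz and nonaffine.
\end{theorem}

\begin{proof}
\noindent\textbf{Necessity.}
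An affine activation produces only affine network functions, and these are not
dense in $C(B)$.

\medskip

\noindent\textbf{Sufficiency.}
We prove the following statement for any continuous $\sigma$. It will be used
again in the next section.
\begin{equation}\label{eq:L}
\text{\emph{If some nonaffine Lipschitz $u:I\to\R$ is admissible, then $\F=C(B)$.}}
\end{equation}
Multiplying $u$ by a nonzero constant, we may assume that its slopes lie in
$[-1,1]$ and have supremum $1$. Write the slope of $u$ on an interval
$J\subset I$ as $1-\mu(J)$. Then $0\le\mu\le2$ and $\inf_J\mu(J)=0$. On the two
halves of $J$ the values of $\mu$ are $\mu(J)\pm d(J)$, where
$0\le d(J)\le\min\{\mu(J),1\}$. For $J=[p,p+r]$, the function
\[
u_J(t)=\frac{u(p+rt)-u(p)}r,\qquad 0\le t\le1,
\]
is admissible and $1$-Lipschitz. If $\mu(J)>0$, then $u_J(t)=t-\mu(J)w_J(t)$,
where $w_J$ is nondecreasing, $w_J(0)=0$ and $w_J(1)=1$.

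\medskip

\emph{Case 1: there are intervals $J_k$ with $\mu(J_k)\to0$ and
$d(J_k)>\mu(J_k)/4$.}
Then $\mu(J_k)>0$ and $|w_{J_k}(\frac12)-\frac12|>\frac18$. By Helly's selection
theorem, we may assume that $w_{J_k}$ converges pointwise on $[0,1]$ to a
nondecreasing function $w$. Its values at $0$, $\frac12$ and $1$ show that $w$ is
nonaffine. If $w$ is continuous, the convergence is uniform and
Lemma~\ref{lem:alg} applies.

Suppose that $w$ has a jump. We show that $\min\{t,0\}$ is admissible. Replacing
$u(t)$ by $-u(-t)$ replaces $w(t)$ by $1-w(1-t)$, so we may assume that
$w(\tau)>w(\tau-)$ for some $\tau\in(0,1]$. Given $\delta\in(0,\frac14)$, choose
$r\in(0,\tau]$ with
\[
w(\tau-)-w(\tau-r)<\delta\,\big(w(\tau)-w(\tau-r)\big).
\]
Let $J$ be the part of $J_k$ corresponding to $[\tau-r,\tau]$, and put
$\mu=\mu(J)$. For large $k$ we have $0<\mu<\delta$ and $w_J(1-\delta)\le\delta$.
Consequently $u_J(t)\ge t-\mu\delta$ for $t\le1-\delta$, and
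$u_J(t)\ge1-2\delta$ for $t\ge1-\delta$. Moreover, $u_J(t)\le t$ and
$u_J(t)\le u_J(1)+1-t=2-\mu-t$, so $u_J\le1-\mu/2$. Thus, for $T\in\R$, the
admissible function $\phi_T(t)=u_J(t-T+1)+T-1$ satisfies
\[
\min\{t-\mu\delta,\ T-2\delta\}\le\phi_T(t)\le\min\{t,\ T-\mu/2\},
\qquad T-1\le t\le T.
\]

Put $T_j=\frac14-j\mu/2$, and let $N$ be the first index with $T_N\le0$. Then
$N\mu<1$. For $t_0\in[-\frac14,\frac14]$, define $t_{j+1}=\phi_{T_j}(t_j)$.
Induction gives
\[
\min\{t_0,-2\delta\}-j\mu\delta\le t_j\le\min\{t_0,T_j\},\qquad 0\le j\le N.
\]
The left side is at least $-\frac34\ge T_j-1$, so all the steps are defined. The
admissible function $t_0\mapsto t_N$ is within $3\delta$ of $\min\{t_0,0\}$.
Hence $\min\{t,0\}$ is admissible on $[-\frac14,\frac14]$ and, by homogeneity, on
every interval. Since
\[
\min\{h,A\}=A+\min\{h-A,0\},\qquad \max\{h,A\}=A-\min\{A-h,0\},
\]
Lemma~\ref{lem:hs} applies to $\F$.

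\medskip

\emph{Case 2: there is $\eta>0$ such that $d(J)\le\mu(J)/4$ whenever
$\mu(J)\le\eta$.}
Let $k$ be so large that $3(5/6)^k\le\min\{\eta,\frac12\}$. Choose an interval
$J_0$ with $\mu(J_0)<(2/3)^k$ on which $u$ is nonaffine. This is possible: if $u$
is affine on the interval first chosen, extend it to the maximal interval on which
$u$ is affine, which is not $I$, and then slightly further.

Among the dyadic subintervals of $J_0$, choose one that maximizes $(2/3)^Nd(J)$,
where $N$ is the generation of $J$. The maximum exists and is positive, because
$d\le1$ and $u$ is nonaffine on $J_0$. Let
$J_0\supset J_1\supset\dots\supset J_N=J$ be the dyadic chain leading to it.
Maximality gives $d(J_i)\le(2/3)^{N-i}$. So, for $i_0=\max\{N-k,0\}$,
\[
\mu(J_{i_0})\le\mu(J_0)+\sum_{i<i_0}d(J_i)\le3(2/3)^k.
\]
At most $k$ steps remain, and each multiplies $\mu$ by at most $5/4$ as long as
$\mu\le\eta$. By the choice of $k$, it follows that
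\begin{equation}\label{eq:small}
0<d(J)\le\mu(J)\le3(5/6)^k .
\end{equation}

Write $u_J(t)=(1-\mu(J))\,t+d(J)\,w_k(t)$. Successive linear interpolation at
dyadic points expands $w_k$ into tent functions, one on each dyadic subinterval
of $[0,1]$. If $J'$ lies $i$ generations below $J$, its tent has absolute height
\[
2^{-i-1}\,\frac{d(J')}{d(J)}\le\frac12\Big(\frac34\Big)^i,
\]
again by maximality. Tents of one generation do not overlap, so the $w_k$ are
uniformly bounded and equicontinuous. They satisfy $w_k(0)=w_k(1)=0$ and
$|w_k(\frac12)|=\frac12$. Hence a subsequence converges uniformly to a nonaffine
function. By \eqref{eq:small}, Lemma~\ref{lem:alg} applies to the functions
$u_J/(1-\mu(J))$, with $\varepsilon_k=d(J)/(1-\mu(J))$. This proves \eqref{eq:L}.
\end{proof}

\section{Universal Approximation Theorem for Monotone Activations}

A monotone activation may be far from every nonconstant affine function at all
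scales. A neuron then cannot pass its argument on without distortion, and a
further construction is needed.

\begin{theorem}\label{thm:mon}
Let $n\ge1$ and let $\sigma:\R\to\R$ be continuous and monotone. Then the two
conditions below are equivalent.
\begin{enumerate}
\item $\sigma$ is nonaffine.
\item IC--MLPs with one neuron in each hidden layer are dense in $C(K)$ for every
compact $K\subset\R^n$.
\end{enumerate}
More generally, condition 2 holds for every continuous $\sigma$ whose restriction
to some interval is monotone and nonaffine.
\end{theorem}

\begin{proof}
\noindent\textbf{Necessity.}
This is the same as in Theorem~\ref{thm:lip}.

\medskip

\noindent\textbf{Sufficiency.}
Let $u:I\to\R$ be a nondecreasing nonaffine restriction of $\sigma$ or $-\sigma$.
Step~1 reduces the problem to two cases. Step~2 settles the first, and Steps~3
and~4 settle the second.

\medskip

\emph{Step 1: magnifying $u$ where it is locally steepest.}
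Let $E$ be the set of interior points of $I$ that have no neighborhood on which
$u$ is affine. It is closed in the interior of $I$. If $u(E)$ misses the interior
of $u(I)$, then $u$ is affine on the preimage of this interior and constant on
either side of it. In that case \eqref{eq:L} applies. We may therefore fix
$e\in E$ with $u(e)$ in the interior of $u(I)$.

Fix an integer $k\ge2$ and a small $r>0$. Call a subinterval of $I$ \emph{marked}
if it has length $r$ and meets $E$. We construct marked intervals
$J_i=[t_i,t_i+r]$ with rises $\rho_i$. The first, $J_0$, is centered at $e$, so
$\rho_0>0$. Given $J_i$, consider the interval
\[
\Omega_i=\{t\in I:\ |u(t)-u(t_i)|\le k\rho_i\}\supset J_i .
\]
If $\Omega_i$ contains an interval of length $r$ with rise greater than
$(1+1/k)\rho_i$, it contains a marked one with the same rise. Indeed, an unmarked
interval can be slid towards a point of $E\cap J_i$ until it first meets $E$, and
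$u$ is affine on the region it sweeps. Take this marked interval as $J_{i+1}$. If
there is no such interval, stop.

The rises grow geometrically and are at most $\omega(r)$, where $\omega$ is the
modulus of continuity of $u$. So the process stops at some index $N$, and
\[
|u(t_N)-u(e)|\le\omega(r)+k\sum_{i<N}\rho_i\le(1+k^2)\,\omega(r).
\]
For sufficiently small $r$, both numbers $u(t_N)\pm k\rho_N$ therefore lie in
$u(I)$. Fix such an $r$ and define
\[
g_k(s)=\frac{u(t_N+rs)-u(t_N)}{\rho_N},\qquad s\in D_k:=\frac{\Omega_N-t_N}r .
\]
This function is admissible and nondecreasing, with $g_k(0)=0$, $g_k(1)=1$ and
$g_k(D_k)=[-k,k]$. Its rise on each unit interval in $D_k$ is at most $1+1/k$,
whence
\begin{equation}\label{eq:coarse}
g_k(t)-g_k(s)\le(1+1/k)(t-s+1)\qquad(s,t\in D_k,\ s<t).
\end{equation}
In particular, every bounded set lies in $D_k$ for large $k$. Since $J_N$ is
marked, $g_k$ is not affine on $[-2,2]$.

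By Helly's theorem, we pass to a subsequence along which $g_k$ converges
pointwise on $\R$ to a nondecreasing function $g$. If $g$ is $1$-Lipschitz, the
convergence is locally uniform and $g$ is admissible on every interval. If it is
also nonaffine, \eqref{eq:L} applies. Since $g(0)=0$ and $g(1)=1$, two cases
remain: $g$ is the identity, or $g$ has slope greater than $1$ on some interval.

\medskip

\emph{Step 2: the case where $g$ is the identity.}
We show that $t/(1-t)$ is admissible on $[-\frac12,\frac12]$. This suffices,
since Lemma~\ref{lem:alg} then applies to its rescalings
$t/(1-\varepsilon t)=t+\varepsilon t^2/(1-\varepsilon t)$.

Let $\Delta(w,J)$ denote the distance in $C(J)$ from $w$ to the affine functions.
We first find nondecreasing admissible functions on $[-2,2]$ of the form
\begin{equation}\label{eq:flat}
s+\varepsilon_kw_k(s),\qquad 0<\varepsilon_k\to0,\quad |w_k|\le1,\quad
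\Delta(w_k,[-1,1])\ge\tfrac18 .
\end{equation}
The function $u_k(t)=g_k(2t)/2$ is nonaffine on $[-1,1]$, and its distance
$\gamma_k$ from the identity in $C([-2,2])$ tends to $0$. For $t\in[-1,1]$ and
$j\ge0$, put $\Delta_j=\Delta(u_k,[t-2^{-j},t+2^{-j}])$. Suppose that
$\Delta_{j+1}\le\Delta_j/8$ for all $t$ and $j$. Then
$u_k(t+\delta)-2u_k(t)+u_k(t-\delta)=O(\delta^3)$ for each $t\in[-1,1]$. This is
impossible by Schwarz's theorem, which states that a continuous function with
identically zero second symmetric derivative is affine.

So for some $t$ there is a first index $j$ with $\Delta_{j+1}>\Delta_j/8$. We
have $\Delta_j>0$ and $\Delta_i\le8^{-i}\gamma_k$ for $i\le j$. Let $P_i$ be an
affine function attaining $\Delta_i$. The slope of $P_0$ is within $2\gamma_k$ of
$1$, and for $i<j$ the slopes of $P_i$ and $P_{i+1}$ differ by at most
$4^{1-i}\gamma_k$. Hence the slope $c$ of $P_j$ satisfies $|c-1|\le8\gamma_k$.
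With $r=2^{-j-1}$ and $k$ large, the function
$s\mapsto(u_k(t+rs)-P_j(t))/(cr)$ has the form \eqref{eq:flat}, where
$\varepsilon_k=\Delta_j/(cr)\le2\gamma_k/c$.

Now fix points $-\frac12=z_1<\dots<z_N=\frac12$. Let $Z\subset\R^N$ be the
closure of the set of vectors $(\phi(z_i))_{i=1}^N$, where $\phi$ is
nondecreasing and admissible on $[-\frac12,\frac12]$. It contains $0$ and
$(z_i)_i$. If $y\in Z$, then $(ay_i+b)_i\in Z$ for $a>0$ and $b\in\R$. Composing
with an affine conjugate of \eqref{eq:flat} shows that also
\begin{equation}\label{eq:inv}
\Big(y_i+\frac{\varepsilon_k}a\,w_k(b+ay_i)\Big)_i\in Z
\qquad\text{if } a\ne0\text{ and }\max_i|b+ay_i|<2 .
\end{equation}
The conjugate is nondecreasing for both signs of $a$.

Let $p\in\R^N$, let $y$ be a point of $Z$ nearest to $p$ in the Euclidean norm,
and put $\nu=p-y$. We claim that
\begin{equation}\label{eq:normal}
\sum_i\nu_iy_i^2=0 .
\end{equation}
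For every $y'\in Z$ we have $2\langle\nu,y'-y\rangle\le|y'-y|^2$. Small
translations and dilations of $y$ give $\sum_i\nu_i=\sum_i\nu_iy_i=0$. For $a,b$
as in \eqref{eq:inv} we obtain
\begin{equation}\label{eq:ineq}
a\sum_i\nu_i\,w_k(b+ay_i)\le N\varepsilon_k/2 .
\end{equation}

Suppose that $\kappa=\sum_i\nu_iy_i^2\ne0$. Along a subsequence, $w_k$ has a
weak-$*$ limit $w$ in $L^\infty(-2,2)$. Integrate \eqref{eq:ineq} in $b$ against
a nonnegative $\varphi\in C_c^\infty(-2,2)$ and let $k\to\infty$. For small
$|a|$, Taylor's formula gives
\[
0\ge a\int w(s)\sum_i\nu_i\,\varphi(s-ay_i)\,ds
=\frac{\kappa a^3}2\int w\varphi''+O(a^4).
\]
As $a$ can have either sign, $\int w\varphi''=0$. Every test function is a
difference of nonnegative ones, so $w$ has an affine representative. Put
$\widetilde w_k=w_k-w$. These functions also satisfy \eqref{eq:ineq}. They are
uniformly bounded and tend weak-$*$ to $0$, so their primitives
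$\int_0^s\widetilde w_k$ tend to $0$ uniformly.

By \eqref{eq:flat}, there are $s_k\in[-1,1]$ with
$|\widetilde w_k(s_k)|\ge\frac18$. We may assume that these values have a common
sign. The measure $\sum_i\nu_i\delta_{y_i}$ is nonzero and has total mass zero,
so it has an atom $y^*$ whose mass $\nu^*$ has that sign. Fix $a_0>0$ with
$2a_0\max_i|y_i-y^*|<1$. In \eqref{eq:ineq} for $\widetilde w_k$, take
$b=s_k-ay^*$, divide by $a$, and average over $a\in[a_0,2a_0]$. The terms with
$y_i\ne y^*$ tend to $0$, by the uniform convergence of the primitives. We are
left with
\[
|\nu^*|/8\le\nu^*\widetilde w_k(s_k)\le o(1),
\]
a contradiction. This proves \eqref{eq:normal}.

For $0\le\tau\le1$, let $p_i(\tau)=z_i/(1-\tau z_i)$, so that $p_i'=p_i^2$. The
function $F(\tau)=\dist(p(\tau),Z)^2$ is continuous, and $F(0)=0$. Take $y$ and
$\nu$ as above for $p=p(\tau)$. Since $F(\tau+\delta)\le|p(\tau+\delta)-y|^2$,
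identity \eqref{eq:normal} gives
\[
\limsup_{\delta\downarrow0}\frac{F(\tau+\delta)-F(\tau)}\delta
\le2\sum_i\nu_ip_i^2=2\sum_i\nu_i^2(p_i+y_i)\le CF(\tau).
\]
Here $C$ depends only on $N$, because $|p_i|\le1$ and $0\in Z$ implies
$|y|\le2|p|$. By Gronwall's inequality, $F(1)=0$. Thus nondecreasing admissible
functions approximate $t/(1-t)$ at all the points $z_i$. Taking finer and finer
grids and using monotonicity, we obtain uniform approximation on
$[-\frac12,\frac12]$, as required.

\medskip

\emph{Step 3: shrinking a gap when $g$ has a slope greater than $1$.}
Choose $s_0<t_0$ and $\lambda>1$ with $g(t_0)-g(s_0)>\lambda^3l$, where
$l=t_0-s_0$. Put $R=(\lambda^{-1/2}-\lambda^{-1})^{-1}$. For large $k$ we have
$v_k:=g_k(t_0)-g_k(s_0)\ge\lambda^3l$ and, by \eqref{eq:coarse},
\begin{equation}\label{eq:long}
\text{$g_k$ has slope at most $\lambda$ on every interval where it rises by at
least $R$.}
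\end{equation}

A \emph{configuration} is a finite list of disjoint intervals $J_1<\dots<J_N$, in
which one gap between consecutive intervals is distinguished. The \emph{relative
length} of $J_j$ is its length divided by that of this gap. A configuration
$(I_j)$, with its distinguished gap in the same position, \emph{precedes} $(J_j)$
if some nondecreasing admissible function on the convex hull of $\bigcup_jI_j$
maps each $I_j$ onto $J_j$. This relation is transitive and is unaffected by
increasing affine changes of either configuration.

\smallskip

\noindent\textbf{Claim.} \emph{For every $M>0$, each configuration is preceded by
one in which all relative lengths are at least $M$.}

\smallskip

We may assume that $(\lambda-1)lM\ge R$. To obtain a preceding configuration, we
place the given one in $[-k,k]$ by an increasing affine map and choose a
$g_k$-preimage of each endpoint. We use two such moves. In both, the placements
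stay bounded as $k\to\infty$, so they fit in $[-k,k]$ for large $k$. The index
$k$ is chosen anew for each move.

For the first move, choose $s\le s_0$ and $t\ge t_0$ in $D_k$ to maximize
\[
g_k(t)-g_k(s)-\lambda(t-s).
\]
The maximum is at least $(\lambda^3-\lambda)l>0$. By \eqref{eq:long}, the rise on
$[s,t]$ is less than $R$, and hence $t-s<R$. So the slope on $[s,t]$ is at least
$\theta\lambda$, where $\theta=1+(\lambda^2-1)l/R$. By maximality, the slope on
any interval adjacent to $[s,t]$ is at most $\lambda$. Place the endpoints of the
gap at $g_k(s)$ and $g_k(t)$, and choose $s$ and $t$ as their preimages. The
relative lengths of the two neighbors of the gap are multiplied by at least
$\theta>1$. After finitely many such moves, both are at least $M$.

For the second move, suppose that both neighbors have relative length at least
$M$, and let $J$ be any other interval of the configuration. Normalize the gap to
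be $(0,1)$. Then $J=[p,q]$ or $J=[-q,-p]$, with $M\le p<q$. We use a placement
\[
y\longmapsto g_k(s_0)+ay,\qquad v_k/\lambda\le a\le v_k .
\]
For the endpoints of the gap we choose preimages in $[s_0,t_0]$, so the new gap
has length at most $l$. For all other points we choose the smallest preimage. If
an interval of length $\xi$ is pulled back to one on which $g_k$ has slope at
most $\lambda$, its new relative length is at least
\begin{equation}\label{eq:gain}
\frac{a\xi}{\lambda l}\ge\frac{v_k\xi}{\lambda^2l}\ge\lambda\xi .
\end{equation}
Since $aM\ge R$, property \eqref{eq:long} shows that \eqref{eq:gain} applies
whenever $\xi\ge M$, whatever the choice of $a$.

We choose $a$ so that \eqref{eq:gain} applies to $J$ as well. Let
$a_i=v_k(p/q)^i$, and let $i_0$ be the first index with $a_{i_0}<v_k/\lambda$.
The intervals $g_k(s_0)+a_iJ$, $0\le i<i_0$, tile an interval of length
\[
(a_0-a_{i_0})\,q\ge v_k(1-1/\lambda)M\ge R .
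\]
Pull back their endpoints by smallest preimages. By \eqref{eq:long}, the slope of
$g_k$ on the union of the resulting intervals is at most $\lambda$. The same is
then true on one of them, and we take the corresponding $a=a_i$.

The second move thus multiplies the relative length of $J$ by at least $\lambda$,
while relative lengths that are at least $M$ remain so. Repeating it for each
remaining interval in turn proves the Claim.

\medskip

\emph{Step 4: from the Claim to universality.}
Let $\alpha,\beta:B\to\R$ take finitely many values. Call the pair
$(\alpha,\beta)$ \emph{realizable} if, for every nondecreasing $\psi:\R\to\R$ and
every $\delta>0$, some $h\in\F$ satisfies
\begin{equation}\label{eq:real}
\psi(\alpha)-\delta\le h\le\psi(\beta)+\delta\quad\text{on }B.
\end{equation}
The freedom in $\psi$ lets us compensate in advance for the distortion caused by
later layers. The pair $(0,0)$ is realizable. If $(\alpha,\beta)$ is realizable,
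so is $(-\beta,-\alpha)$, as one sees by using $-\psi(-t)$ and changing the sign
of $h$.

Let $(\alpha,\beta)$ be realizable, with values in a finite set $Y$. Let $y<y'$
be consecutive elements of $Y$, and let $A$ be affine. Define $\alpha'$ by
changing the value of $\alpha$ to $y'$ on $\{\alpha=y,\ A\ge2\}$. Define $\beta'$
by changing the value of $\beta$ to $y'$ on $\{\beta=y,\ A>-2\}$. We show that
$(\alpha',\beta')$ is realizable.

Given $\psi$ and $\delta$, choose disjoint intervals
$J_z\subset(\psi(z)-\delta,\psi(z)+\delta)$, $z\in Y$, ordered as $Y$ is,
together with an interval $J_*\subset(\psi(y')-\delta,\psi(y')+\delta)$ strictly
between $J_y$ and $J_{y'}$. Distinguish the gap between $J_y$ and $J_*$, and put
$M=1+\max_B|A|$. The Claim gives a preceding configuration of intervals
$I_z,I_*$, each of length at least $2M$, with distinguished gap $(-1,1)$. Let
$\phi$ be the corresponding admissible function.

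Put $\psi'(y)=0$, and let $\psi'(z)$ be the midpoint of $I_z$ for $z\ne y$. Then
$\psi'$ is increasing on $Y$, so some $h\in\F$ satisfies
$\psi'(\alpha)-1\le h\le\psi'(\beta)+1$. At each point of $B$ we have
\[
h+A\ge
\begin{cases}\min I_\alpha,&\alpha'=\alpha,\\ \min I_*,&\alpha'\ne\alpha,\end{cases}
\qquad\quad
h+A\le
\begin{cases}\max I_\beta,&\beta'=\beta,\\ \max I_*,&\beta'\ne\beta.\end{cases}
\]
In particular, $h+A$ takes values in the domain of $\phi$. By monotonicity,
$\phi(h+A)\in\F$ satisfies \eqref{eq:real} for $(\alpha',\beta')$.

Finally, let $\mathcal H$ be the set of $f\in C(B)$ such that, for every
$\varepsilon>0$, some realizable pair satisfies $\alpha\ge f-\varepsilon$ and
$\beta\le f+\varepsilon$. Then $0\in\mathcal H=-\mathcal H$, and taking
$\psi(t)=t$ shows that $\mathcal H\subset\F$. Let $f\in\mathcal H$, let
$(\alpha,\beta)$ be such a pair, and let $A$ be affine. Choose
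$Y=\{y_0<\dots<y_N\}$ containing the values of $\alpha$ and $\beta$, with
$y_{i+1}-y_i\le\varepsilon$ and $y_N\ge\max_BA$. For $i=0,\dots,N-1$ in this
order, apply the operation above to $y_i<y_{i+1}$ and the affine function
$2(A-y_{i+1})/\varepsilon$.

The upper function is raised to $y_{i+1}$ only where $y_{i+1}<A+\varepsilon$. The
lower function ends at a value $y_i$ with $i<N$ only where
$A<y_{i+1}+\varepsilon\le y_i+2\varepsilon$. So the final realizable pair
satisfies
\[
\alpha'\ge\max\{f,A\}-2\varepsilon,\qquad \beta'\le\max\{f,A\}+\varepsilon .
\]
Hence $\max\{f,A\}\in\mathcal H$, and by symmetry $\min\{f,A\}\in\mathcal H$.
Lemma~\ref{lem:hs} shows that $\mathcal H$ is dense, and therefore $\F=C(B)$.
\end{proof}

\medskip

\noindent\textbf{Remark.}
The input connections in Theorem~\ref{thm:mon} cannot in general be traded for
extra neurons. Let $\sigma$ be the Cantor function, extended by constants outside
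$[0,1]$. Every interval $I$ contains an interval $[j3^k,(j+1)3^k]$,
$j,k\in\mathbb Z$, of length greater than $|I|/6$, and $\sigma$ is constant on
its middle third. A standard MLP on $[0,1]$ with $N$ neurons in its first hidden
layer is therefore constant on an interval of length $18^{-N}$. So no bounded
width makes standard MLPs universal for this activation, whereas width one
suffices for IC--MLPs.

\section{H\"older Activations and Vector-Valued Outputs}

\subsection{Activations That Require Two Neurons}

The next theorem shows that continuity and nonaffinity alone do not give
universality at width one, and that Theorem~\ref{thm:lip} is sharp on the
H\"older scale.

\begin{theorem}\label{thm:rough}
Let $0<\gamma<1$, and let $b$ be a positive even integer with
$b^{1-\gamma}\ge1+\pi$. The Weierstrass function
\[
\sigma(t)=\sum_{j=0}^\infty b^{-j\gamma}\cos(b^jt)
\]
is $\gamma$-H\"older. In every input dimension, IC--MLPs with this activation are
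universal at width two and are not universal at width one.
\end{theorem}

\begin{proof}
\noindent\textbf{Necessity of two neurons.}
Write $\osc_I\sigma=\max_I\sigma-\min_I\sigma$. We recall the classical bounds
\begin{equation}\label{eq:osc}
c\min\{|I|,1\}^\gamma\le\osc_I\sigma\le C\min\{|I|,1\}^\gamma,
\end{equation}
with $c,C>0$ independent of the interval $I$. The upper bound, which gives the
H\"older property, follows by summing $b^{-j\gamma}\min\{2,b^j|I|\}$. For the
lower bound, let $k\ge0$ be the least integer with $2\pi b^{-k}\le|I|$. Compare
the series at two consecutive multiples of $\pi b^{-k}$ in $I$. The terms with
$j>k$ agree, the term $j=k$ changes by $2b^{-k\gamma}$, and the earlier terms
change in total by at most
\[
\pi b^{-k}\sum_{j<k}b^{j(1-\gamma)}\le b^{-k\gamma}.
\]
Thus $\osc_I\sigma\ge b^{-k\gamma}$, which gives \eqref{eq:osc}.

Fix an integer $N$ with $cN^{1-\gamma}\ge4C$. If any interval $I$ is divided into
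$N$ equal parts $I_1,\dots,I_N$, then \eqref{eq:osc} yields
$\sum_j\osc_{I_j}\sigma\ge4\osc_I\sigma$.

By restriction to a coordinate axis, it suffices to treat $n=1$. Suppose that a
width-one network is within $\varepsilon$ of $x^2$ on $[0,1]$. It has the form
$v\sigma(q(x))+A(x)$, with $q$ continuous and $A$ affine. The convex function
$p(x)=x^2-A(x)$ has oscillation $D\ge\frac14$ on $[0,1]$, and its total variation
is at most $2D$. If $q$ is constant, then $\varepsilon\ge\frac18$.

Otherwise let $I=q([0,1])$. Move from a minimum point of $q$ to a maximum point,
recording the first time each division point of $I$ is reached. This gives
nonoverlapping intervals $X_j\subset[0,1]$ with $q(X_j)\supset I_j$. Since
$|v\sigma(q)-p|\le\varepsilon$,
\[
4(D-2\varepsilon)\le4|v|\osc_I\sigma\le\sum_j|v|\osc_{I_j}\sigma
\le\sum_j(\osc_{X_j}p+2\varepsilon)\le2D+2N\varepsilon .
\]
Hence $\varepsilon\ge1/(4N+16)$, whatever the depth.

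\medskip

\noindent\textbf{Sufficiency of two neurons.}
We have $\cos t=\sigma(t)-b^{-\gamma}\sigma(bt)$. So every width-one IC--MLP with
activation $\cos$ is a width-two IC--MLP with activation $\sigma$, and
Theorem~\ref{thm:lip} applies.
\end{proof}

\subsection{Vector-Valued Outputs and Standard MLPs}

We now allow $m$ outputs, so that universality means density in $C(K,\R^m)$ for
all compact $K\subset\R^n$.

\begin{corollary}\label{cor}
Let $\sigma$ be continuous, and suppose that its restriction to some interval is
nonaffine and either Lipschitz or monotone. Let $n,m\ge1$.
\begin{enumerate}
\item The least width at which IC--MLPs with $n$ inputs and $m$ outputs are
universal is exactly $m$.
\item If $\sigma$ has a finite nonzero derivative at some point, which is
automatic in the Lipschitz case, then standard MLPs of width $n+m$ are universal.
\end{enumerate}
\end{corollary}

\begin{proof}
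Approximate each coordinate of the target by a width-one network, and run these
networks in parallel. Their depths can be made equal by inserting initial layers
whose outputs receive weight zero. Thus width $m$ suffices.

If the last hidden layer has fewer than $m$ neurons, then
$\langle\mathbf e,H_L\rangle$ is affine for some unit vector
$\mathbf e\in\R^m$. For $f(\x)=(x_1^2,\dots,x_1^{m+1})$, the distance in $C(B)$
from $\langle\mathbf e,f\rangle$ to the affine functions is a positive continuous
function of $\mathbf e$ on the unit sphere. Its minimum is a positive lower bound
for the error. This proves the first assertion.

For the second, we store the input as in \cite{KL}. If $\sigma'(t_0)\ne0$, then
\[
\frac{\sigma(t_0+\delta t)-\sigma(t_0)}{\delta\,\sigma'(t_0)}\longrightarrow t
\qquad(\delta\to0)
\]
locally uniformly. Given an IC--MLP of width $m$, add $n$ neurons to each layer
that pass on the input coordinates by this formula, and use them in place of the
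input connections. The depth is fixed, so the resulting standard MLPs converge to
the given network uniformly on compact sets as $\delta\to0$.
\end{proof}

For monotone $\sigma$, the lower bounds in \cite{Johnson,RL,CW} show that the
width $n+m$ in the second assertion is optimal when $m=1$, and when
$n\in\{2,3,4,7,8\}$ and $m\le n$.

\section{Discussion and Conclusions}

For locally Lipschitz activations and for continuous monotone activations, width
plays no role in the universality of scalar IC--MLPs. If the networks are
universal at all, a single chain of neurons is universal, whatever the number of
inputs. Only the behavior of the activation on one interval is used. For
nonaffine locally Lipschitz activations, the same result gives width $n+m$ for
standard MLPs, in place of the bounds $n+m+1$ and $n+m+2$ of \cite{KL}. Our
hypothesis and that of \cite{KL} do not imply one another, although both hold for
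all continuous, piecewise $C^1$, nonaffine activations.

Several questions are not settled here. Theorem~\ref{thm:rough} shows that some
continuous nonaffine activations need more than one neuron per layer, but we have
not characterized those for which one is enough. Nor do we know whether every
continuous nonaffine activation is universal for IC--MLPs at some finite width.
Finally, our arguments pass to limits with unbounded weights and give no estimate
of the depth. It would be useful to know how both must grow as the error
decreases.

\end{document}
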